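\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\baselinestretch}{1.2}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\hat{\widehat}
\def\tilde{\widetilde}
\def\Err{\mathrm{Err}}
\def\err{\mathrm{err}}
\def\out{\mathrm{out}}
\def\ins{\mathrm{in}}
\def\sign{\mathrm{sign}}
\def\var{\mathrm{var}}
\def\ID{\mathrm{I}}
\def\eps{\varepsilon}
\def\calC{\mathcal{C}}
\def\calE{\mathcal{E}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\calP{\mathcal{P}}
\def\calR{\mathcal{R}}

\begin{document}

\title{\bf Assessing the Prediction Error of Arbitrary Fitting Rules
under Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional prediction error of a fitted rule is the error that its user
will experience. Existing guarantees for estimating it from the training data
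require the rule to be stable, smooth or otherwise restricted. We show that
such restrictions are unnecessary. A new procedure, chained cross-validation,
consistently estimates the out-of-sample error of any bounded regression or
classification rule, fitted to all $n$ observations, from at most $2\sqrt n$
refits. It needs bounds on the design density and on the canonical parameter,
but no smoothness and no model for the mean. When $H$ rules are assessed
together, the minimax probability of missing one of their errors by a small
fixed amount has the exact order $\min\{1,\ln(nH)/\sqrt n\}$. For the in-sample
error targeted by covariance penalties, the same holds if and only if mixtures
of the response family are identifiable. This includes Gaussian, Poisson and
gamma responses. It excludes binomial responses, for which we find the exact
limit of attainable accuracy. The method also gives an oracle inequality for
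choosing among arbitrary rules.
\end{abstract}

\noindent{\bf Short title}: Prediction Error of Arbitrary Rules

\section{Introduction}

A statistician who has fitted a curve or a classifier to all the available data
wants to know how well that particular fit will predict. Following Efron
(2004), Fan and Zhang (2005) study this question for responses in an
exponential family and for the $q$-class of Bregman divergences, which contains
the quadratic, deviance and misclassification losses. They remark on the
difficulty of estimating the conditional error directly, and they derive fast
approximations to cross-validation (CV) for local-likelihood fits. Their
expansions presuppose that one observation has little effect on the fit. This
can fail in their own setting, for instance when the responses in a window are
nearly separated. It can also fail for trees, subset searches and non-convex
optimization. Can the conditional error be estimated when nothing is assumed
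about the rule?

The available theory does not say. Guarantees for CV rest on stability of the
rule (Devroye and Wagner 1979; Bousquet and Elisseeff 2002), and some condition
of this kind is necessary for leave-one-out CV (Kearns and Ron 1999). For other
limitations of CV, see Bates, Hastie, and Tibshirani (2024) and Nachum,
Urbanke, and Weinberger (2026). Unbiased estimates of the covariance penalty
exist for certain families (Hudson 1978; Stein 1981), but bounds on their
accuracy involve derivatives of the rule (Bellec and Zhang 2021). Tian (2020)
allows a general variable search followed by a linear fit, and Wainwright
(2025) bounds the error of procedures that behave like penalized least squares.
Adding noise or thinning the data (Breiman 1992; Oliveira, Lei, and Tibshirani
2024; Neufeld, Dharamshi, Gao, and Witten 2024) applies to every rule, as does
holding out a test set, but these methods assess a fit made from degraded data.
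Finally, Luo and Barber (2024) show that black-box inference on the
\textsl{expected} error of an unrestricted algorithm requires many more
observations than the algorithm is trained on.

We prove that the \textsl{conditional} error of the full-data fit can
nevertheless be estimated, and we determine how reliably. Suppose that $H$ rules
are to be assessed, and put
\begin{equation}\label{delta}
\delta_n=\min\{1,\ \ln(nH)/\sqrt n\},\qquad n\ge 2 .
\end{equation}
All $H$ out-of-sample errors can be estimated to within $\eps$, except with
probability $O(\delta_n/\eps^4)$. The assumptions are known bounds on the
design density and on the canonical parameter. For small fixed $\eps$, no method
has a failure probability of smaller order than $\delta_n$. Thus $H$ arbitrary
rules can be assessed from their own training sample if and only if
$\ln H=o(\sqrt n)$.

For the in-sample error, which is the one defined by Fan and Zhang (2005), the
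answer depends on the response distribution. The order $\delta_n$ is attained
if mixtures of the family are identifiable. Otherwise even one coordinatewise
rule cannot be assessed consistently. For binary responses, therefore, the
target of CV can be estimated for every rule, whereas the target of the
covariance penalty cannot.

The procedure has two ingredients. First, one can extract from the data a
validation sample of effective size $o(\sqrt n)$ while leaving behind a data
set of full size whose law is almost unchanged. This alone assesses only a
replica of the fit, which may be far from the fit itself. Second, by repeating
the extraction and passing backward along the resulting chain, one transfers
accuracy from the replicas to the original. Both steps have antecedents. The
first is related to sample amplification (Axelrod, Garg, Sharan, and Valiant
2020) and to bounds on the width of phase transitions in Gaussian channels
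(Dytso et al.\ 2018). The second combines the relaxation method (Agmon 1954;
Bregman 1967) with the potential argument used for adaptive queries by Hardt
and Rothblum (2010) and the random stopping time of Helmbold and Warmuth
(1995). Progressive validation (Blum, Kalai, and Langford 1999) and the pinning
lemma of Montanari (2008) are in the same spirit, but their conclusions hold at
a randomized sample size or after a random perturbation. To our knowledge, no
earlier result covers an arbitrary rule at the data actually observed.

Section~\ref{s2} formulates the problem. Section~\ref{s3} introduces chained
cross-validation and treats the out-of-sample error, and Section~\ref{s4}
treats the in-sample error. Lower bounds are given in Section~\ref{s5}.
Section~\ref{s6} extends the method to bandwidth and model selection. The
Appendix contains the conditions and all proofs.

\section{Estimating Conditional Prediction Error}\label{s2}

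Given $X=x$, let the response $Y$ have density $p_{\theta(x)}$ with respect to
a measure $\mu$, where
\begin{equation}
p_\theta(y)=\exp\{y\theta-b(\theta)\}.
\end{equation}
A known dispersion parameter is absorbed in the notation. The mean function is
$m(x)=b'(\theta(x))$. We assume only that $\theta(\cdot)$ is measurable with
values in a known interval $\Theta=[\theta_-,\theta_+]$. The mean then lies in
$\calM=[m_-,m_+]=b'(\Theta)$.

\subsection{Prediction Error under Bregman Divergence}

For a concave function $q$ with a fixed choice of supergradient $q'$, the loss
is
\begin{equation}\label{Q}
Q(y,\hat m)=q(\hat m)+q'(\hat m)(y-\hat m)-q(y).
\end{equation}
We do not assume that $q$ is differentiable, so that the misclassification
loss, with $q(m)=\min(m,1-m)$, is included.

A \textsl{rule} is any measurable map from a data set
$D=\{(X_i,Y_i)\}_{i=1}^n$ to a function $\hat m(\cdot)$ with values in a fixed
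compact interval $\calR\supseteq\calM$. It need not be continuous or symmetric
in the data, nor even be defined at other sample sizes. Randomized rules are
covered by conditioning on the seed. Write $\hat m_i=\hat m(X_i)$ and
$m_i=m(X_i)$. The two conditional prediction errors are
\begin{equation}
\Err^{\out}=E_o\,Q(Y^o,\hat m(X^o)),\qquad
\Err^{\ins}=n^{-1}\sum_{i=1}^nE_o\,Q(Y_i^o,\hat m_i).
\end{equation}
Here $(X^o,Y^o)$ is a new observation, $Y_i^o$ is a new response at $X_i$, and
$E_o$ holds $D$ fixed. For $\Err^{\out}$ the observations are independent and
identically distributed (i.i.d.). For $\Err^{\ins}$ the design is fixed, and
the values $\theta_i=\theta(X_i)$ form an arbitrary point of $\Theta^n$.

\subsection{A Minimax Criterion}

Consider rules $\hat m_h$, $h=1,\ldots,H$, with errors $\Err_h$. The index may
run over bandwidths, subsets of variables or unrelated algorithms.

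\begin{definition}
For either kind of error, the minimax failure probability is
\[
\calP_n(\eps,H)=\sup_{\mathrm{rules}}\ \inf_{\hat\Err}\ \sup_{\mathrm{laws}}\
P\Big(\max_{h\le H}|\hat\Err_h-\Err_h|>\eps\Big).
\]
The estimates are functions of $D$ that may be randomized and may use full
knowledge of the rules. The inner supremum is over the laws allowed by
condition $(A)$ in the Appendix, together with condition $(B)$ for the
out-of-sample error. The two versions are denoted by $\calP_n^{\out}$ and
$\calP_n^{\ins}$.
\end{definition}

Our upper bounds use the rules only as black boxes. Our lower bounds apply to
all estimates, whatever their computational cost.

\section{Chained Cross-Validation}\label{s3}

Apart from terms that are easy to estimate, each prediction error is an inner
product between a known vector that depends on the data and an unknown vector
that does not. We therefore work in a separable Hilbert space. Let $\xi$ be an
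unknown point of a known closed convex set $\calC$ of diameter at most $R$. Let
$v_h(D,\zeta)$, $h\le H$, be vectors of norm at most one. They may depend on a
current guess $\zeta\in\calC$ of $\xi$, although this is needed only in
Section~\ref{s6}. The aim is to estimate $\langle v_h,\xi\rangle$.

\subsection{Undetectable Splitting}

A \textsl{splitting} is a known randomized operation, defined for every input,
that turns $D$ into a data set $D^*$ of the same form and some validation data
$V$. It comes with validation statistics $t_h(D^*,V,\zeta)$. We ask for two
properties, with constants $a>0$ and $\tau>0$, when $D$ has its true law.
\begin{itemize}
\item[(S1)] The laws of $D^*$ and $D$ are within $\tau$ in total variation.
\item[(S2)] Whenever $\zeta\in\calC$ is a function of $D^*$ and of randomness
independent of $(D^*,V)$,
\[
P\Big\{\max_h|t_h(D^*,V,\zeta)-\langle v_h(D^*,\zeta),\xi\rangle|>a\Big\}
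\le\tau .
\]
\end{itemize}

The basic example is \textsl{replacement}. Each observation is moved to $V$
with probability $\alpha$, and its place is filled by an artificial observation
from a known distribution. If that distribution is bounded by a multiple of the
true one, the law of the sample changes by $O(\alpha\sqrt n)$, while $V$
contains about $n\alpha$ observations. Both properties can then hold with small
constants, provided that $n^{-1}\ll\alpha\ll n^{-1/2}$.

\subsection{Backward Relaxation}

Given a guess $\zeta$ and a split $(D^*,V)$, form the residuals
$\rho_h=t_h(D^*,V,\zeta)-\langle v_h(D^*,\zeta),\zeta\rangle$. Take the first
$h$ that maximizes $|\rho_h|$ and define the corrected guess
\begin{equation}\label{update}
\Phi(\zeta;D^*,V)=\mathrm{proj}_{\calC}
\big\{\zeta+\sign(\rho_h)(|\rho_h|-a)_+\,v_h(D^*,\zeta)\big\}.
\end{equation}
In all our applications the projection is a pointwise truncation. For an
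integer $J\ge1$ and a fixed $\zeta^\circ\in\calC$, \textsl{chained
cross-validation} proceeds as follows.
\begin{enumerate}
\item Draw $N$ uniformly from $\{0,\ldots,J-1\}$. Put $D_0=D$. For
$j=1,\ldots,N$, split $D_{j-1}$ into $(D_j,V_j)$ and refit the rules to $D_j$.
\item Put $\zeta_N=\zeta^\circ$. For $j=N,\ldots,1$, compute
$\zeta_{j-1}=\Phi(\zeta_j;D_j,V_j)$.
\item Put $\tilde\xi=\zeta_0$ and report
$\langle v_h(D,\tilde\xi),\tilde\xi\rangle$ for $h\le H$.
\end{enumerate}

\begin{proposition}\label{prop1}
Assume $(S1)$ and $(S2)$, and let
$e=\max_h|\langle v_h(D,\tilde\xi),\tilde\xi-\xi\rangle|$. Then for every
$r>0$,
\begin{equation}\label{master}
E\,\frac{(e-2a)_+^2}{\|\tilde\xi-\xi\|^2+r}
\le(J^{-1}+2\tau)\ln(1+R^2/r).
\end{equation}
Moreover,
\begin{equation}\label{master2}
P(e>3a)\le R^2(J^{-1}+2\tau)/a^2 .
\end{equation}
\end{proposition}

Note that the fit to $D$ is never validated, and that $\tilde\xi$ need not be
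close to $\xi$. The reason for the result is that each large error along the
chain is detected and moves the guess toward $\xi$, so that large errors are
few. By (S1) and the random length of the chain, the original data set behaves
like a typical link.

\subsection{Out-of-Sample Error}

Our first theorem uses neither the exponential family nor the form of the loss,
so we state it for general observations $Z_i$. The function $\phi_h(z;D)$ is the
loss incurred at a new point $z$ by the $h$th rule fitted to $D$.

\begin{theorem}\label{thm1}
Let $D=(Z_1,\ldots,Z_n)$ be an i.i.d.\ sample from a law $P_Z$ on a standard
Borel space. Suppose that
\begin{equation}\label{sandwich}
B^{-1}\nu\le P_Z\le B\omega
\end{equation}
for known probability measures $\nu,\omega$ and a known constant $B$. Let
$\phi_1,\ldots,\phi_H$ be any measurable functions with $|\phi_h(z;D)|\le F(z)$,
where $\int\exp(F/B)\,d\omega\le B$. There are estimates $T_h$, using at most
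$2\sqrt n$ refits of each rule, such that
\begin{equation}\label{main}
P\Big\{\max_{h\le H}\Big|T_h-\int\phi_h(z;D)\,dP_Z(z)\Big|>\eps\Big\}
\le\frac{C\delta_n}{\eps^4}\qquad\mbox{for all }0<\eps\le1,
\end{equation}
where $C$ depends only on $B$. In particular, under conditions $(A)$ and $(B)$
in the Appendix, $\calP_n^{\out}(\eps,H)\le C\delta_n/\eps^4$ for
$0<\eps\le1$.
\end{theorem}

For classification, (\ref{sandwich}) holds when the covariate law is known and
the class probabilities lie in $[c,1-c]$ for a known $c>0$. The constant is
then free of the dimension of the covariates, and the artificial observations
are new covariates with coin-toss labels.

Some assumption like the lower bound in (\ref{sandwich}) is needed. Let $X$ be
uniform on $\{0,1\}^n$. Either $Y=s^TX\bmod2$ for a uniformly drawn vector $s$,
or $Y$ is a fair coin independent of $X$. With probability above $1/4$ the
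design matrix is invertible modulo 2, and the labels are then uniformly
distributed in both cases. The rule that solves for $s$ has error rate $0$ in
the first case and $1/2$ in the second. Thus it is the noise in the labels that
makes assessment possible.

Theorem~\ref{thm1} can also protect a fast estimate, such as the approximate CV
of Fan and Zhang (2005). Move that estimate to the nearest point of
$[T_h-\eps,T_h+\eps]$. Outside the event in (\ref{main}), this does not increase
its error and leaves it at most $2\eps$.

\section{Covariance Penalty without a Model}\label{s4}

Let $\err=n^{-1}\sum_iQ(Y_i,\hat m_i)$ be the apparent error and
$\hat\lambda_i=-q'(\hat m_i)/2$. By (\ref{Q}),
\begin{equation}\label{optimism}
\Err^{\ins}=\err+\frac2n\sum_{i=1}^n\hat\lambda_i(Y_i-m_i)
+\frac1n\sum_{i=1}^n\{q(Y_i)-Eq(Y_i)\}.
\end{equation}
The last term is $O_P(n^{-1/2})$ and does not involve the rule. The expectation
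of the middle term is the covariance penalty of Efron (2004). We estimate the
middle term itself, by substituting for $(m_i)$ the output of chained
cross-validation. The new difficulty is that $\hat\lambda_i$ may depend strongly
on $Y_i$, which is the only observation informative about $m_i$.

\subsection{A Characterization of Response Families}

\begin{definition}
Mixtures of the family are \textsl{identifiable} if distinct probability
measures $G$ on $\Theta$ give distinct mixture distributions, the mixture having
density $\int p_\theta\,dG(\theta)$.
\end{definition}

This notion goes back to Teicher (1961). By Lemma~\ref{lem1} in the Appendix,
it holds if the support of $\mu$ has a finite limit point or contains an
infinite arithmetic progression, and it fails if the support is finite.

\begin{theorem}\label{thm2}
Assume condition $(A)$ in the Appendix.
\begin{itemize}
\item[$(a)$] If mixtures are identifiable, then for every $\eps>0$ there is a
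constant $C_\eps$ such that $\calP_n^{\ins}(\eps,H)\le C_\eps\delta_n$ for all
$n$ and $H$.
\item[$(b)$] If mixtures are not identifiable, then
$\liminf_n\calP_n^{\ins}(\eps,1)\ge1/2$ for some $\eps>0$. The bound holds
already for a rule of the form $\hat m_i=\psi(Y_i)$.
\item[$(c)$] For the Gaussian, Poisson, gamma, negative binomial and inverse
Gaussian families, one can take $C_\eps=C/\eps^4$ for $0<\eps\le1$.
\end{itemize}
\end{theorem}

Part (c) uses data thinning as the splitting. Part (a) uses replacement with
weighted validation statistics, and needs neither infinite divisibility nor an
identity of Stein's type.

\subsection{Binary and Binomial Responses}

For binomial responses, unbiased risk estimates exist only for restricted
rules; see Chen and Lei (2026). The next result measures exactly how much is
lost, for all rules and all estimates. Write $\calR=[r_-,r_+]$ and
$\Lambda=\{q'(r_-)-q'(r_+)\}/2$.

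\begin{theorem}\label{thm3}
Assume condition $(A)$ in the Appendix. Let $Y_i$ be binomial with $k$ trials
and a success probability ranging over an interval of length $\ell$. Put
\begin{equation}
\eps_*=\Lambda k(\ell/2)^{k+1}.
\end{equation}
If $\eps>\eps_*$, then $\calP_n^{\ins}(\eps,H)\le C_\eps\delta_n$. If
$\eps<\eps_*$, then $\liminf_n\calP_n^{\ins}(\eps,1)\ge1/2$.
\end{theorem}

For binary responses and the misclassification loss, $\eps_*=\ell^2/4$. With
class probabilities in $[.1,.9]$, for example, the in-sample error rate of every
classifier can be determined to within any margin above $.16$, and for some
classifiers to within no smaller margin. Replication reduces this margin
geometrically.

\section{Limits of Error Assessment}\label{s5}

The factor $\sqrt n$ and the logarithm in (\ref{delta}) come from our splitting.
The next theorem shows that both are intrinsic to the problem.

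\begin{theorem}\label{thm4}
Assume condition $(A)$ in the Appendix, and also $(B)$ for the out-of-sample
error. There are positive constants $\eps_0$, $c$ and $n_0$ for which the
following hold, for both kinds of error.
\begin{itemize}
\item[$(a)$] $\calP_n(\eps_0,H)\ge c\delta_n$ for all $n\ge n_0$ and $H\ge1$.
\item[$(b)$] For every $\kappa>0$ there is $c_\kappa>0$ with the following
property. If $n$ is large and $\ln H\ge\kappa\sqrt n$, there are $H$ rules such
that every selector $\hat h$ has
$P(\Err_{\hat h}>\min_h\Err_h+\eps_0)\ge c_\kappa$ under some admissible law.
\end{itemize}
\end{theorem}

The rules used in the proof are familiar ones. They rank a large number of
binary features by likelihood, and the $h$th rule predicts from the feature of
rank $h$. Combining Theorems~\ref{thm1}, \ref{thm2} and \ref{thm4}, we obtain
for each fixed $\eps\le\eps_0$,
\begin{equation}\label{exact}
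\calP_n(\eps,H)\asymp\min\{1,\ \ln(nH)/\sqrt n\}
\qquad\mbox{uniformly in }n\ge n_0\mbox{ and }H\ge1 .
\end{equation}
This holds for the out-of-sample error in every exponential family. For the
in-sample error, it holds for all such $\eps$ exactly when mixtures are
identifiable.

We have not determined the dependence on $\eps$ as $\eps\to0$.
Theorem~\ref{thm1} gives an estimation error of $O_P(\delta_n^{1/4})$, and this
exponent may be improvable. Theorem~\ref{thm4} shows that the worst-case root
mean squared error is at least of order $\delta_n^{1/2}$, so the rate
$n^{-1/2}$ familiar from stable rules is out of reach.

\section{Extension to Bandwidth and Model Selection}\label{s6}

Minimizing the estimated errors of Sections~\ref{s3} and \ref{s4} selects a
rule within $2\eps$ of the best one. By Theorem~\ref{thm4}(b), the requirement
$\ln H=o(\sqrt n)$ cannot be relaxed. For smooth $q$, the structure of the
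Bregman divergence gives a much smaller remainder.

Let $\int$ denote the average over the design law for $\Err^{\out}$, and over
the design points for $\Err^{\ins}$. The excess of $\Err_h$ over the error of
the true mean is $\calE_h=\int Q(m,\hat m_h)$. For $r>0$, run chained
cross-validation with $\xi=m$ and
\begin{equation}\label{dir}
v_h(D,\zeta)=d_h/\max(\|d_h\|,\sqrt r),\qquad d_h=q'(\hat m_h)-q'(\zeta).
\end{equation}
Call the output $\tilde m$, and let $\hat h$ minimize
$\int Q(\tilde m,\hat m_h)$.

\begin{theorem}\label{thm5}
Assume conditions $(A)$ and $(C)$ in the Appendix. Consider either the
out-of-sample error with a known design law, or the in-sample error for a
family in Theorem~$\ref{thm2}(c)$. For $\gamma,r\in(0,1]$, the splitting, $a$
and $J$ can be chosen so that, for any $H$ rules,
\begin{equation}\label{oracle}
P\Big\{\calE_{\hat h}>(1+\gamma)\min_h\calE_h+\gamma r\Big\}
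\le\frac{C\delta_n\ln(2/r)}{\gamma^4r}.
\end{equation}
\end{theorem}

For polynomially many rules, the remainder is thus $n^{-1/2}$ up to logarithmic
factors. In particular, suppose that $\min_h\calE_h\ge r_n$ with probability
tending to one, where $r_n\le1$ and $r_n/(\delta_n\ln n)\to\infty$. Taking
$r=r_n$ and letting $\gamma\to0$ slowly gives
$\calE_{\hat h}/\min_h\calE_h\to1$ in probability. This is the usual asymptotic
optimality of a bandwidth selector, here for the realized losses of
unrestricted full-data fits.

\begin{center}\bf\Large References\end{center}
\begin{description}
\item Agmon, S. (1954), ``The Relaxation Method for Linear Inequalities,''
\textsl{Canad. J. Math.}, 6, 382--392.
\item Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020), ``Sample
Amplification: Increasing Dataset Size Even When Learning Is Impossible,'' in
\textsl{Proc. 37th International Conference on Machine Learning}.
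\item Bates, S., Hastie, T., and Tibshirani, R. (2024), ``Cross-Validation:
What Does It Estimate and How Well Does It Do It?'' \textsl{J. Amer. Statist.
Assoc.}, 119, 1434--1445.
\item Bellec, P. C., and Zhang, C.-H. (2021), ``Second-Order Stein: SURE for
SURE and Other Applications in High-Dimensional Inference,'' \textsl{Ann.
Statist.}, 49, 1864--1903.
\item Blum, A., Kalai, A., and Langford, J. (1999), ``Beating the Hold-Out:
Bounds for $K$-Fold and Progressive Cross-Validation,'' in \textsl{Proc. 12th
Conference on Computational Learning Theory}, 203--208.
\item Bousquet, O., and Elisseeff, A. (2002), ``Stability and
Generalization,'' \textsl{J. Mach. Learn. Res.}, 2, 499--526.
\item Bregman, L. M. (1967), ``The Relaxation Method of Finding the Common
Point of Convex Sets and Its Application to the Solution of Problems in Convex
Programming,'' \textsl{U.S.S.R. Comput. Math. and Math. Phys.}, 7, 200--217.
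\item Breiman, L. (1992), ``The Little Bootstrap and Other Methods for
Dimensionality Selection in Regression: $X$-Fixed Prediction Error,''
\textsl{J. Amer. Statist. Assoc.}, 87, 738--754.
\item Cai, T. T., and Low, M. G. (2011), ``Testing Composite Hypotheses,
Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,''
\textsl{Ann. Statist.}, 39, 1012--1041.
\item Chen, Y., and Lei, L. (2026), ``Compound Estimation for Binomials,''
arXiv:2512.25042.
\item Devroye, L., and Wagner, T. J. (1979), ``Distribution-Free Performance
Bounds for Potential Function Rules,'' \textsl{IEEE Trans. Inform. Theory}, 25,
601--604.
\item Dytso, A., Bustin, R., Tuninetti, D., Devroye, N., Poor, H. V., and
Shamai, S. (2018), ``On the Minimum Mean $p$th Error in Gaussian Noise Channels
and Its Applications,'' \textsl{IEEE Trans. Inform. Theory}, 64, 2012--2037.
\item Efron, B. (2004), ``The Estimation of Prediction Error: Covariance
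Penalties and Cross-Validation'' (with discussion), \textsl{J. Amer. Statist.
Assoc.}, 99, 619--642.
\item Fan, J., and Zhang, C. (2005), ``Assessing Prediction Error of
Nonparametric Regression and Classification under Bregman Divergence,''
arXiv:math/0506028.
\item Hardt, M., and Rothblum, G. N. (2010), ``A Multiplicative Weights
Mechanism for Privacy-Preserving Data Analysis,'' in \textsl{Proc. 51st IEEE
Symposium on Foundations of Computer Science}, 61--70.
\item Helmbold, D. P., and Warmuth, M. K. (1995), ``On Weak Learning,''
\textsl{J. Comput. System Sci.}, 50, 551--573.
\item Hudson, H. M. (1978), ``A Natural Identity for Exponential Families with
Applications in Multiparameter Estimation,'' \textsl{Ann. Statist.}, 6,
473--484.
\item Kearns, M., and Ron, D. (1999), ``Algorithmic Stability and Sanity-Check
Bounds for Leave-One-Out Cross-Validation,'' \textsl{Neural Computation}, 11,
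1427--1453.
\item Luo, Y., and Barber, R. F. (2024), ``The Limits of Assumption-Free Tests
for Algorithm Performance,'' arXiv:2402.07388.
\item Montanari, A. (2008), ``Estimating Random Variables from Random Sparse
Observations,'' \textsl{Eur. Trans. Telecommun.}, 19, 385--403.
\item Nachum, I., Urbanke, R., and Weinberger, T. (2026), ``Minimax Limits of
$k$-Fold Cross-Validation via Majority,'' arXiv:2605.25859.
\item Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024), ``Data
Thinning for Convolution-Closed Distributions,'' \textsl{J. Mach. Learn. Res.},
25(57), 1--35.
\item Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024), ``Unbiased Risk
Estimation in the Normal Means Problem via Coupled Bootstrap Techniques,''
\textsl{Electron. J. Statist.}, 18, 5405--5448.
\item Polyanskiy, Y., Poor, H. V., and Verd\'u, S. (2010), ``Channel Coding
Rate in the Finite Blocklength Regime,'' \textsl{IEEE Trans. Inform. Theory},
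56, 2307--2359.
\item Stein, C. M. (1981), ``Estimation of the Mean of a Multivariate Normal
Distribution,'' \textsl{Ann. Statist.}, 9, 1135--1151.
\item Teicher, H. (1961), ``Identifiability of Mixtures,'' \textsl{Ann. Math.
Statist.}, 32, 244--248.
\item Tian, X. (2020), ``Prediction Error after Model Search,'' \textsl{Ann.
Statist.}, 48, 763--784.
\item Wainwright, M. J. (2025), ``Wild Refitting for Black Box Prediction,''
preprint.
\end{description}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}\bf\Large Appendix: Proofs of Main Results\end{center}

\noindent{\bf Condition (A)}:
\begin{itemize}
\item[(A1)] The measure $\mu$ is not concentrated at one point. The known
interval $\Theta=[\theta_-,\theta_+]$ has positive length and lies in the
interior of the natural parameter space.
\item[(A2)] The rules take values in a compact interval $\calR\supseteq\calM$
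on which $q$ and $q'$ are bounded. The concave function $q$ is not affine on
$\calM$, and $\sup_{\theta\in\Theta}E_\theta\,q(Y)^2<\infty$.
\end{itemize}

\noindent{\bf Condition (B)}: The covariate takes values in a standard Borel
space. It has a density $f_X$ with respect to a known nonatomic probability
measure $\Pi$, and $B_0^{-1}\le f_X\le B_0$ for a known $B_0\ge1$.

\medskip
\noindent{\bf Condition (C)}: On $\calR$, $q''$ exists and is continuous and
negative.

\medskip
\noindent{\bf Notation}: Put $L=\ln(nH)$. Positive constants $c$ and $C$ may
change from line to line. They never depend on $n$, $H$, the rules or the
unknown law. Let $\underline p=\min_{\theta\in\Theta}p_\theta$ and
$\overline p=\max_{\theta\in\Theta}p_\theta$. Then $\underline p>0$ and
$\overline p\le C(p_{\theta_-}+p_{\theta_+})$, so that
$\int e^{c|y|}\,\overline p\,d\mu<\infty$ for some $c>0$. The density
$p_\circ=\underline p/\int\underline p\,d\mu$ satisfies $p_\circ\le Cp_\theta$
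for all $\theta\in\Theta$. Adding a linear function to $q$ leaves $Q$
unchanged, so we assume $q'(r_-)=\Lambda=-q'(r_+)$. The upper bounds in the
theorems are trivial when $\delta_n$ is bounded away from zero. In proving them
we therefore assume that $n$ is large and $\delta_n=L/\sqrt n<1$.

\subsection*{Proof of Proposition \ref{prop1}}

For a data set $d$ and $\zeta\in\calC$, define
\begin{gather*}
e(d,\zeta)=\max_h|\langle v_h(d,\zeta),\zeta-\xi\rangle|,\qquad
g(d,\zeta)=\frac{\{e(d,\zeta)-2a\}_+^2}{\|\zeta-\xi\|^2+r},\\
\Psi(\zeta)=\ln(1+\|\zeta-\xi\|^2/r),\qquad\Psi_*=\ln(1+R^2/r).
\end{gather*}
Since $e(d,\zeta)\le\|\zeta-\xi\|$ and $\ln(1+u)\ge u/(1+u)$, we have
\begin{equation}\label{range}
0\le\Psi(\zeta)-g(d,\zeta)\le\Psi_* .
\end{equation}

Consider one update (\ref{update}), and suppose that
$|t_h-\langle v_h,\xi\rangle|\le a$ for all $h$. Then
$|\rho_h-\langle v_h,\xi-\zeta\rangle|\le a$ for all $h$. For the maximizing
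$h$, put $s=(|\rho_h|-a)_+$. It follows that $s\ge\{e(D^*,\zeta)-2a\}_+$, and
that $\sign(\rho_h)\langle v_h,\xi-\zeta\rangle\ge s$ if $s>0$. Projection on
$\calC$ does not increase the distance to $\xi$, so
\[
\|\Phi(\zeta;D^*,V)-\xi\|^2\le\|\zeta-\xi\|^2-2s^2+s^2\|v_h\|^2
\le\|\zeta-\xi\|^2-s^2 .
\]
Using $\ln(1-u)\le-u$, we obtain
\begin{equation}\label{descent}
\Psi(\Phi(\zeta;D^*,V))\le\Psi(\zeta)-g(D^*,\zeta).
\end{equation}

Let $A_j(d)$ be the random output of the procedure for input $d$ when $N=j$.
Then $A_0(d)=\zeta^\circ$, and we may realize $A_{j+1}(D)$ as
$\Phi(A_j(D^*);D^*,V)$, with the internal randomness of $A_j$ independent of
$(D,D^*,V)$. Apply (S2) with $\zeta=A_j(D^*)$. By (\ref{descent}) and
(\ref{range}),
\[
E\Psi(A_{j+1}(D))\le E\big[\Psi(A_j(D^*))-g(D^*,A_j(D^*))\big]+\tau\Psi_* .
\]
The function $d\mapsto E[\Psi(A_j(d))-g(d,A_j(d))]$ takes values in
$[0,\Psi_*]$. Hence, by (S1), replacing $D^*$ by $D$ costs at most
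$\tau\Psi_*$, and
\[
Eg(D,A_j(D))\le E\Psi(A_j(D))-E\Psi(A_{j+1}(D))+2\tau\Psi_* .
\]
Averaging over $j=0,\ldots,J-1$ gives (\ref{master}). Multiplying
(\ref{master}) by $r$ and letting $r\to\infty$ gives
$E(e-2a)_+^2\le R^2(J^{-1}+2\tau)$. Markov's inequality now yields
(\ref{master2}).

\subsection*{Proof of Theorem \ref{thm1}}

Work in $L^2(\omega)$ with $\xi=dP_Z/d\omega$ and
$\calC=\{\zeta:0\le\zeta\le B\}$, so that $R=B$. Choose $C_0\ge1$, depending
only on $B$, with $\|F\|\le C_0$, and put $v_h(D)=\phi_h(\cdot;D)/C_0$. The
quantity to be estimated is $C_0\langle v_h(D),\xi\rangle$.

Fix $a$ with $\delta_n^{1/4}\le a\le1$, and set
\begin{equation}\label{tuning}
\alpha=C_1L/(na^2),\qquad J=\lceil a^2/\delta_n\rceil .
\end{equation}
Then $\alpha\le C_1/\sqrt n\le1/2$. Let $S$ contain each index independently
with probability $\alpha$. Form $D^*$ by replacing $Z_i$, $i\in S$, with
independent draws from $\nu$. Let $t_h$ be the average of the function
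$v_h(D^*)$ over the removed observations, with $t_h=0$ if $S$ is empty.

The entries of $D^*$ are i.i.d.\ with law $(1-\alpha)P_Z+\alpha\nu$. The
chi-square divergence of this law from $P_Z$ is at most $B\alpha^2$, and so is
the Kullback--Leibler divergence. By Pinsker's inequality, the distance in (S1)
is at most $\alpha(Bn)^{1/2}$.

Given $S$ and $D^*$, the removed observations are i.i.d.\ with law $P_Z$. Since
$\int e^{F/B}dP_Z\le B^2$, Bernstein's inequality bounds the conditional
probability of $|t_h-\langle v_h(D^*),\xi\rangle|>a$ by $2\exp(-c|S|a^2)$. As
$|S|$ is binomial, the expectation of this bound is at most
$2\exp(-c'n\alpha a^2)$. For large $C_1$, the sum over $h$ is at most $2/n$.
Thus (S1) and (S2) hold with $\tau=C\delta_n/a^2$, and (\ref{master2}) gives
\begin{equation}\label{onescale}
P(e>3a)\le C\delta_n/a^4 .
\end{equation}

To obtain one estimate for all $\eps$, run the procedure with $a_l=2^{-l}$ for
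$l=0,\ldots,l_*$, where $l_*$ is the largest integer with
$a_{l_*}^4\ge\delta_n$. The number of refits is at most
$\sum_la_l^2/\delta_n\le2\sqrt n$. Let $I_{hl}$ be the interval of half-width
$3a_l$ centered at the $h$th estimate from run $l$. Start at the center of
$I_{hl_*}$ and project successively on $I_{h,l_*-1},\ldots,I_{h0}$. Let $T_h$
be $C_0$ times the result.

Suppose that $I_{h0},\ldots,I_{hl}$ all contain $\langle v_h(D),\xi\rangle$. The
error is at most $6a_l$ once we are in $I_{hl}$, and the later projections do
not increase it. By (\ref{onescale}), the supposition holds for all $h$ except
with probability $\sum_{j\le l}C\delta_n/a_j^4\le C\delta_n/a_l^4$. Given
$\eps$, take the least $l$ with $6C_0a_l\le\eps$, so that $a_l\ge c\eps$. If
$l\le l_*$, this proves (\ref{main}). If $l>l_*$, then $\delta_n\ge c\eps^4$
and (\ref{main}) is trivial.

For the last assertion, let $\nu$ and $\omega$ have densities proportional to
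$\underline p(y)$ and $\overline p(y)$ with respect to $\Pi\otimes\mu$.
Conditions (A) and (B) give (\ref{sandwich}). Put
$\phi_h((x,y);D)=Q(y,\hat m_h(x))+q(y)$, which is bounded in absolute value by
$C(1+|y|)$. Then $\Err_h^{\out}=\int\phi_h\,dP_Z-Eq(Y)$. By Chebyshev's
inequality, the sample mean of $q(Y_i)$ is within $\eps/2$ of $Eq(Y)$ except
with probability $C/(n\eps^2)\le C\delta_n/\eps^4$.

\medskip
The proofs of Theorems~\ref{thm2} and \ref{thm3} need three lemmas. Let $\calN$
be the space of finite signed measures $G$ on $\Theta$ with
$\int p_\theta\,dG(\theta)=0$ $\mu$-almost everywhere. Each such $G$ has total
mass zero, so mixtures are identifiable if and only if $\calN=\{0\}$. For a
bounded measurable function $w$ of two variables, define
\[
\eta(w)=\sup_{\theta\in\Theta}\int
\big|p_\circ(y)E_\theta w(Y,y)-b'(\theta)p_\theta(y)\big|\,d\mu(y).
\]

\begin{lemma}\label{lem1}
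Mixtures are identifiable if the support of $\mu$ has a finite limit point or
contains an infinite arithmetic progression. They are not identifiable if the
support is finite. If they are identifiable, then $\inf_w\eta(w)=0$.
\end{lemma}
\textsl{Proof}: For $G\in\calN$, the entire function
$y\mapsto\int e^{\theta y-b(\theta)}dG(\theta)$ vanishes on the support of
$\mu$. If the support has a finite limit point, the function vanishes
identically. In both of the first two cases it therefore vanishes on a
progression $y_0+jd$, $j\ge0$, with $d\ne0$. Polynomials in $e^{d\theta}$ are
dense in $C(\Theta)$, so $G=0$. A finite support imposes only finitely many
linear constraints on $G$, so that $\calN\ne\{0\}$.

Now let $\calN=\{0\}$. By the Hahn--Banach and Riesz theorems, the functions
$\theta\mapsto E_\theta T(Y)$, with $T$ bounded, are dense in $C(\Theta)$. The
map $\theta\mapsto b'(\theta)p_\theta$ is continuous into $L^1(\mu)$. Using a
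partition of unity, approximate it uniformly by a finite sum
$\sum_j\chi_j(\theta)f_j$, with $\chi_j\in C(\Theta)$ and $f_j\in L^1(\mu)$.
Since $p_\circ>0$, each $f_j$ can be approximated in $L^1(\mu)$ by
$p_\circ U_j$ with $U_j$ bounded. Then approximate each $\chi_j$ uniformly by
$E_\theta T_j(Y)$, and take $w(y',y)=\sum_jT_j(y')U_j(y)$.

\medskip
Write $g_{hi}(D)=q'(\hat m_{hi})/\Lambda\in[-1,1]$. By (\ref{optimism}) and
Chebyshev's inequality, estimating $\Err_h^{\ins}$ reduces to estimating
\begin{equation}\label{target}
M_h=n^{-1}\sum_{i=1}^ng_{hi}(D)\,m_i .
\end{equation}
More precisely, an error $\beta$ in every $M_h$ gives an error at most
$\Lambda\beta+\gamma$ in every $\Err_h^{\ins}$, outside an event of probability
$C/(n\gamma^2)$.

\begin{lemma}\label{lem2}
Let $w$ be bounded. If $\eps>3\Lambda\eta(w)$, then
$\calP_n^{\ins}(\eps,H)\le C_{\eps,w}\,\delta_n$. If the support of $\mu$ is
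finite, the same holds for $\eps>\Lambda\eta(w)$.
\end{lemma}
\textsl{Proof}: Fix a small $\gamma>0$. Constants here may depend on $\gamma$
and $w$. Put $\alpha=C_1L/n\le C_1/\sqrt n$ and $J=\lceil1/\delta_n\rceil$. Let
$S$ contain each index independently with probability $\alpha$. Draw $Y_i^*$
from $p_\circ$ for $i\in S$, and put $Y_i^*=Y_i$ otherwise. The density of
$Y_i^*$ is
\[
p_i^*=(1-\alpha)p_{\theta_i}+\alpha p_\circ=p_{\theta_i}\{1+O(\alpha)\},
\]
uniformly in $y$. As before, the distance in (S1) is at most
$C\alpha\sqrt n\le C\delta_n$. Define
\[
t_h=\frac1{n\alpha}\sum_{i\in S}g_{hi}(D^*)\,w(Y_i,Y_i^*),\qquad
u_i(y)=\frac{p_\circ(y)E_{\theta_i}w(Y,y)}{p_{\theta_i}(y)} .
\]
The functions $u_i$ are bounded by a known constant $C_2$. Given $D^*$, the
variables $\ID(i\in S)w(Y_i,Y_i^*)$ are independent and bounded. Since
$P(i\in S\mid D^*)=\alpha p_\circ(Y_i^*)/p_i^*(Y_i^*)$, their second moments are
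$O(\alpha)$ and their means are $\alpha u_i(Y_i^*)\{1+O(\alpha)\}$. For large
$C_1$ and $n$, Bernstein's inequality and a union bound give
\begin{equation}\label{weighted}
P\Big\{\max_h\Big|t_h-n^{-1}\sum_ig_{hi}(D^*)u_i(Y_i^*)\Big|>\gamma\Big\}
\le2He^{-cn\alpha}\le2/n .
\end{equation}
Also $E|u_i(Y_i)-m_i|\le\eta(w)$, so Hoeffding's inequality gives
\begin{equation}\label{bias}
P\Big\{n^{-1}\sum_i|u_i(Y_i)-m_i|>\eta(w)+\gamma\Big\}\le e^{-cn}.
\end{equation}
By (S1), the same event for $D^*$ has probability at most $C\delta_n$.

Use $\mathbb R^n$ with the inner product $n^{-1}\sum_i$, and take $\xi=(m_i)$,
$\calC=\calM^n$ and $v_h=(g_{hi})$. By (\ref{weighted}) and (\ref{bias}), (S2)
holds with $a=\eta(w)+2\gamma$ and $\tau=C\delta_n$. By (\ref{master2}), all
$M_h$ are estimated to within $3\eta(w)+6\gamma$ except with probability
$C\delta_n$. This proves the first assertion.

If the support is finite, use instead arrays indexed by $i$ and the support
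points $y$, with the inner product $n^{-1}\sum_{i,y}$. Take $\xi(i,y)=u_i(y)$
and $v_h(i,y)=g_{hi}(D)\ID(Y_i=y)$, and let $\calC$ consist of the arrays
bounded by $C_2$. Now (\ref{weighted}) is (S2) with $a=\gamma$. Hence all the
sums $n^{-1}\sum_ig_{hi}(D)u_i(Y_i)$ are estimated to within $3\gamma$ except
with probability $C\delta_n$. By (\ref{bias}), the same estimates are within
$\eta(w)+4\gamma$ of $M_h$, except with probability $C\delta_n$.

\begin{lemma}\label{lem3}
Let $G_0,G_1$ be probability measures on $\Theta$ with $G=G_1-G_0\in\calN$. For
a measurable function $\psi$ with values in $\calR$, put
$\Delta=|\int b'(\theta)E_\theta q'(\psi(Y))\,dG(\theta)|$. If $\eps<\Delta/2$,
then $\liminf_n\calP_n^{\ins}(\eps,1)\ge1/2$, and the bound holds for the rule
$\hat m_i=\psi(Y_i)$.
\end{lemma}
\textsl{Proof}: Draw the $\theta_i$ independently from $G_j$. The marginal law
of the data is the same for $j=0$ and $j=1$. By the law of large numbers,
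$\Err^{\ins}$ converges in probability to
\[
e_j=\int E_\theta\big[q(\psi(Y))-q'(\psi(Y))\psi(Y)-q(Y)\big]\,dG_j(\theta)
+\int b'(\theta)E_\theta q'(\psi(Y))\,dG_j(\theta).
\]
The first integral does not depend on $j$, so $|e_1-e_0|=\Delta$. For
$\eps<\eps'<\Delta/2$, the events $\{|\hat\Err-e_j|\le\eps'\}$, $j=0,1$, are
disjoint. One of them has probability at most $1/2$, which proves the claim.

\subsection*{Proof of Theorem \ref{thm2}}

Part (a) follows from Lemmas~\ref{lem1} and \ref{lem2}.

For part (b), suppose first that $\calN$ were closed under multiplication by
$b'$. Every $G\in\calN$ would then satisfy $\int(b')^j\,dG=0$ for all $j\ge0$.
Since $b'$ is continuous and strictly increasing, this forces $G=0$, contrary
to $\calN\ne\{0\}$. Hence there are $G\in\calN$ and a set $A$ with
$\int b'(\theta)P_\theta(A)\,dG(\theta)\ne0$. Rescale $G$ to be a difference of
two probability measures. Let $\psi=r_-$ on $A$ and $\psi=r_+$ elsewhere, so
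that $E_\theta q'(\psi(Y))=\Lambda\{2P_\theta(A)-1\}$. We have
$\int b'\,dG=\int E_\theta Y\,dG(\theta)=0$, and $\Lambda>0$ by (A2). Thus
$\Delta>0$ in Lemma~\ref{lem3}.

For part (c), the five families are infinitely divisible. For $0<s\le1$ there
is a measure $\mu_s$ with Laplace transform $e^{sb(\theta)}$. Let
$P_\theta^{(s)}$ have density $e^{\theta y-sb(\theta)}$ with respect to
$\mu_s$. If $Y^*\sim P_\theta^{(1-\alpha)}$ and
$Y^\dagger\sim P_\theta^{(\alpha)}$ are independent, their sum has density
$p_\theta$ and is sufficient for $\theta$. We can therefore split each $Y_i$
into such a pair without knowing $\theta_i$. This is the thinning of Neufeld et
al.\ (2024). Put $D^*=(Y_i^*)$ and $V=(Y_i^\dagger)$.

The score of $P_\theta^{(s)}$ with respect to $s$ is an affine function of
$y^2$, $y$, $\ln y$ and $1/y$ in the Gaussian, Poisson, gamma and inverse
Gaussian cases, respectively. In the negative binomial case it is bounded by
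$C(1+y)$. The Fisher information for $s$ is thus bounded on
$[1/2,1]\times\Theta$. For $\alpha\le1/2$, the Hellinger distance between
$P_\theta^{(1-\alpha)}$ and $P_\theta^{(1)}$ is then at most $C\alpha$, and the
distance in (S1) is at most $C\alpha\sqrt n$.

Let $v\in\mathbb R^n$ satisfy $n^{-1}\sum_iv_i^2\le1$ and $\max_i|v_i|\le K$.
For $|z|\le c/K$,
\[
\ln E\exp\Big\{z\sum_iv_i(Y_i^\dagger-\alpha m_i)\Big\}
=\alpha\sum_i\{b(\theta_i+zv_i)-b(\theta_i)-zv_ib'(\theta_i)\}
\le Cn\alpha z^2 .
\]
Taking $z$ to be a small multiple of $\pm a$, we get
\begin{equation}\label{thin}
P\Big\{\Big|\frac1{n\alpha}\sum_iv_iY_i^\dagger-\frac1n\sum_iv_im_i\Big|>a\Big\}
\le2\exp(-cn\alpha a^2),\qquad0<a\le1/K .
\end{equation}
Take $\xi=(m_i)$, $\calC=\calM^n$, $v_h=(g_{hi})$ and
$t_h=(n\alpha)^{-1}\sum_ig_{hi}(D^*)Y_i^\dagger$. Since $V$ is independent of
$D^*$, (\ref{thin}) applies conditionally with $K=1$. The choice (\ref{tuning})
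then gives (\ref{onescale}) for the estimation of $M_h$. Take $a$ to be a small
multiple of $\eps$. If this $a$ is below $\delta_n^{1/4}$, the claim is
trivial.

\subsection*{Proof of Theorem \ref{thm3}}

We use the duality between polynomial approximation and moment matching, as in
Cai and Low (2011). Let $\pi$ be the success probability, so that
$b'(\theta)=k\pi$. The functions $E_\theta T(Y)$ are exactly the polynomials in
$\pi$ of degree at most $k$. Let $U$ be the monic Chebyshev polynomial of
degree $k+1$ for the given interval. Its maximum modulus is $2(\ell/4)^{k+1}$,
attained with alternating signs at $k+2$ points.

The polynomial $b'(\theta)P_\theta(Y=y)=k\binom ky\pi^{y+1}(1-\pi)^{k-y}$ has
degree $k+1$. Subtracting $(-1)^{k-y}k\binom kyU(\pi)$ leaves a polynomial of
degree at most $k$. The latter equals $p_\circ(y)\mu(\{y\})E_\theta w(Y,y)$ for
a suitable $w(\cdot,y)$. For this $w$,
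\[
\eta(w)=k2^k\cdot2(\ell/4)^{k+1}=k(\ell/2)^{k+1},
\]
and Lemma~\ref{lem2} gives the upper bound.

The divided difference at the $k+2$ alternation points annihilates polynomials
of degree at most $k$, and its coefficients alternate in sign. After rescaling,
it is a measure $G=G_1-G_0\in\calN$ with $|\int U\,dG|=4(\ell/4)^{k+1}$. Let
$\psi(y)=r_-$ if $k-y$ is even, and $\psi(y)=r_+$ otherwise. Then
$b'(\theta)E_\theta q'(\psi(Y))=\Lambda k\pi(2\pi-1)^k$, whose leading
coefficient is $\Lambda k2^k$. Hence $\Delta=2\eps_*$, and Lemma~\ref{lem3}
gives the lower bound.

\subsection*{Proof of Theorem \ref{thm4}}

The example is a random code whose rate equals the mutual information. The
Berry--Esseen estimates follow the method of Polyanskiy, Poor, and Verd\'u
(2010). Since rules can be duplicated, we may reduce $H$ to at most
$\lceil e^{\sqrt n}\rceil$ without changing $\delta_n$. We therefore assume
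$L\le2\sqrt n$.

\textsl{Step 1: Construction.} Write $p_\pm=p_{\theta_\pm}$ and
$\iota(s,y)=\ln[2p_s(y)/\{p_-(y)+p_+(y)\}]$, so that
$|\iota(s,y)|\le C(1+|y|)$. Let $I=E\iota(s,Y)$, where $s$ is a fair sign and
$Y$ has density $p_s$. The densities $p_\pm$ are distinct and positive, so
$0<I<\ln2$. Put $M=\lceil e^{nI}\rceil+1$, which exceeds $H$ for large $n$.

Let the covariates have law $\Pi$; for the in-sample error any nonatomic law
will do. Choose functions $s_1,\ldots,s_M$ that are independent fair signs under
$\Pi$. Draw $T$ uniformly from $\{1,\ldots,M\}$ and put
$\theta(x)=\theta_{s_T(x)}$. The posterior probability of $T=j$ is
\[
w_j=e^{S_j}\Big/\sum_{j'}e^{S_{j'}},\qquad
S_j=\sum_{i=1}^n\iota(s_j(X_i),Y_i).
\]
Let $j_h$ be the index of the $h$th largest $S_j$, with ties broken by index,
and call $\{j_1,\ldots,j_H\}$ the list. The $h$th rule is
$\hat m_h(x)=m_{s_{j_h}(x)}$.

\textsl{Step 2: The errors reveal whether $j_h=T$.} Since $q$ is not affine on
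$\calM$, we have $Q_*=\min\{Q(m_-,m_+),Q(m_+,m_-)\}>0$. Let $e_0=EQ(Y,m_s)$,
with $s$ and $Y$ as above. We use the identity
$EQ(Y,\hat m)=EQ(Y,m)+Q(m,\hat m)$, valid when $EY=m$. It shows that
$\Err_h^{\out}=e_0$ if $j_h=T$, and $\Err_h^{\out}\ge e_0+Q_*/2$ otherwise.

For the in-sample error, choose $\beta\in(0,1/2)$ whose binary entropy, in
natural units, is less than $\ln2-I$. By a union bound, except with probability
$Ce^{-cn}$, every $s_j$ with $j\ne T$ differs from $s_T$ at no fewer than
$\beta n$ design points. By Hoeffding's inequality, the in-sample error of the
true mean is within $\beta Q_*/4$ of $e_0$, except with probability $Ce^{-cn}$.
Put $\eps_0=\beta Q_*/5$ and $e_1=e_0+\beta Q_*/2$. Outside these events, both
kinds of error satisfy
\begin{equation}\label{gap}
\Err_h<e_1-\eps_0\ \mbox{ if }j_h=T,\qquad
\Err_h>e_1+\eps_0\ \mbox{ if }j_h\ne T .
\end{equation}

\textsl{Step 3: The true index can be listed without being recognizable.}
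Condition on $T$ and on $\mathbf Y=(Y_1,\ldots,Y_n)$, but not on the
covariates. The $S_j$ are then independent. The signs $s_T(X_i)$ are
independent and equal $s$ with probability $e^{\iota(s,Y_i)}/2$, while all other
signs are fair. Consequently, if $\Gamma$ is the conditional law of $S_T$, each
other $S_j$ has law $e^{-z}\Gamma(dz)$.

By Chebyshev's inequality and the law of large numbers, the following hold for a
set of $\mathbf Y$ of probability at least $1/2$. The mean of $\Gamma$ is within
$C\sqrt n$ of $nI$, its variance lies between $cn$ and $Cn$, and the absolute
third central moments of the summands add up to at most $Cn$. Fix such a
$\mathbf Y$. For an interval $A$ of length $|A|$, the Berry--Esseen theorem
gives
\begin{align}
\Gamma(A)&\le C(|A|+1)/\sqrt n,\label{be1}\\
\Gamma(A)&\ge c_1|A|/\sqrt n\qquad
\mbox{if }A\subseteq[nI-\sqrt n,\,nI]\mbox{ and }|A|\ge C_1 .\label{be2}
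\end{align}

Put $z_1=nI-L/4$ and $z_2=nI-L/8$. Summing (\ref{be1}) over unit intervals, we
see that the expected number of $j\ne T$ with $S_j\ge z_1$ is
\[
(M-1)\int_{z\ge z_1}e^{-z}\,\Gamma(dz)\le Ce^{L/4}/\sqrt n=C(H/n)^{1/4}.
\]
By Markov's inequality, there are fewer than $H$ such indices with probability
$1-O(n^{-1/4})$. Next let
\[
W=\sum_{j\ne T}e^{S_j-nI}\,\ID(S_j\le nI).
\]
Its mean is at least $\Gamma((-\infty,nI])\ge c_1$, by (\ref{be2}). Its variance
is at most $2\int_{z\le nI}e^{z-nI}\,\Gamma(dz)\le C/\sqrt n$, by (\ref{be1}).
Hence $W\ge c_1/2$ with probability $1-O(n^{-1/2})$.

Independently of these two events, $S_T\in[z_1,z_2]$ with probability at least
$c_1L/(8\sqrt n)$. This follows from (\ref{be2}), since $L/8\ge C_1$ for large
$n$. When all three events occur, $T$ is in the list. Moreover
$e^{S_T-nI}\le n^{-1/8}\le W$, so that $w_T\le1/2$. We have shown that
\begin{equation}\label{listed}
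P(T\mbox{ is in the list and }w_T\le1/2)\ge cL/\sqrt n .
\end{equation}

\textsl{Step 4: Proof of $(a)$.} Let $T'=T$ if $T$ is in the list, and $T'=0$
otherwise. By (\ref{gap}), estimates that are all accurate to within $\eps_0$
determine $T'$, through comparison with $e_1$. Any probability vector $(\pi_j)$
satisfies $1-\max_j\pi_j\ge\frac12\sum_j\pi_j\ID(\pi_j\le1/2)$. Apply this to
the posterior law of $T'$ and use (\ref{listed}). Every guess of $T'$ is then
wrong with probability at least $cL/\sqrt n$. The Bayes failure probability of
the estimates is therefore at least $cL/\sqrt n-Ce^{-cn}\ge c'\delta_n$.

This proves the claim for $\calP_n^{\out}$. For $\calP_n^{\ins}$, note that the
Bayes risk is an average of conditional Bayes risks given the finite array
$(s_j(X_i))$. Fix a design at which the conditional risk is at least the
average.

\textsl{Step 5: Proof of $(b)$.} Now $L\ge\min(\kappa,1)\sqrt n$. Restrict the
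sum defining $W$ to $z_2<S_j\le nI$. By (\ref{be2}) and (\ref{be1}), its mean is
bounded away from zero and its variance is $O(n^{-1/2})$. With probability
tending to one, some $j\ne T$ therefore has $S_j>z_2$. Together with Step 3,
this gives $P(T\mbox{ is in the list},\ j_1\ne T)\ge c_\kappa$. Since $j_1$
maximizes the posterior probability, every selector has
$P(j_{\hat h}=T)\le P(j_1=T)$. Thus
\[
P(T\mbox{ is in the list},\ j_{\hat h}\ne T)
\ge P(T\mbox{ is in the list})-P(j_1=T)\ge c_\kappa .
\]
The claim follows from (\ref{gap}), after decreasing $c_\kappa$ and, for the
in-sample error, fixing a design as in Step 4.

\subsection*{Proof of Theorem \ref{thm5}}

Work in $L^2$ of the design law or of the design points, and let $\calC$ consist
of the functions with values in $\calM$. The directions (\ref{dir}) have norm at
most one and are bounded pointwise by $K=C_2/\sqrt r$, for some $C_2\ge1$. Let
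$\gamma'=c_0\gamma$ with a small constant $c_0\le1/C_2$. Put
$a=\gamma'\sqrt r\le1/K$, and define $\alpha$ and $J$ by (\ref{tuning}). We may
assume $\alpha\le1/2$, since otherwise (\ref{oracle}) is trivial.

For the in-sample error, use thinning and (\ref{thin}). For the out-of-sample
error, replace observations by draws from the product of the design law and
$p_\circ$, and let $t_h$ be the average of $v_h(D^*,\zeta)(X_i)Y_i$ over the
removed observations. Any such direction $v$ satisfies
$E|v(X)Y|^j\le j!\,C^jK^{j-2}$ for $j\ge2$. As $a\le1/K$, Bernstein's inequality
again gives the bound $2\exp(-c|S|a^2)$, conditionally on $S$, $D^*$ and
$\zeta$. In both cases, (S1) and (S2) hold with $\tau=C\delta_n/a^2$.

By (\ref{master}) and Markov's inequality, outside an event whose probability is
at most the right side of (\ref{oracle}),
\begin{equation}\label{relative}
e\le2a+\gamma'(\|\tilde m-m\|^2+r)^{1/2}
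\le\gamma'(\|\tilde m-m\|+3\sqrt r).
\end{equation}
Put $G_h=\int Q(m,\tilde m)+\int Q(\tilde m,\hat m_h)$, which is minimized at
$\hat h$. Definition (\ref{Q}) gives the three-point identity
\[
\calE_h-G_h=\langle q'(\hat m_h)-q'(\tilde m),\ m-\tilde m\rangle .
\]
By condition (C), both $\|q'(\hat m_h)-q'(\tilde m)\|^2$ and
$\|\tilde m-m\|^2$ are at most $CG_h$. Hence (\ref{dir}) and (\ref{relative})
imply $|\calE_h-G_h|\le C\gamma'(G_h+r)$ for every $h$. For small $c_0$, it
follows that for every $h$,
\[
\calE_{\hat h}+r\le(1+C\gamma')(G_h+r)
\le\frac{1+C\gamma'}{1-C\gamma'}\,(\calE_h+r)\le(1+\gamma)(\calE_h+r),
\]
which proves (\ref{oracle}).

\end{document}
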